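\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}^2}
\newcommand{\cK}{\mathcal{K}^2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Monotone fully coupled mean-field FBSDEs with jumps:\\ a proof by a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

We give a short proof of the existence and uniqueness theorem of Li and Min for fully coupled mean-field forward-backward stochastic differential equations with jumps on an arbitrary finite time interval. As in their work, the L\'evy measure is finite, and the coefficients are random, Lipschitz, square integrable at the origin, and monotone with constants that dominate the mean-field interaction. The proof uses the martingale representation theorem, It\^o's product rule twice, and Banach's fixed point theorem once. It needs no continuation in a parameter, no distinction of cases, and no solvability result for nonlinear forward or backward equations. It also shows that the domination has to be strict only for the terminal condition, and it gives a stability estimate.

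\medskip
\noindent{\bf AMS Subject classification:} 60H10; 47H05; 47H10

\noindent{\bf Keywords:} Mean-field forward-backward stochastic differential equation; Poisson random measure; monotonicity condition; strongly monotone operator; contraction.

\section{Introduction}

A fully coupled forward-backward stochastic differential equation (FBSDE, for short) with Lipschitz coefficients need not have a solution. Antonelli \cite{A} solved such equations by Picard iteration under a smallness condition. Ma, Protter and Yong \cite{MPY} reached arbitrary time intervals through partial differential equations, for deterministic coefficients and a non-degenerate diffusion. For random coefficients, Hu and Peng \cite{HP} and Peng and Wu \cite{PW} imposed a monotonicity condition and argued by continuation: the equation is joined to a solvable one by a family of equations, and solvability is carried along the family in small steps. Yong \cite{Y} developed this method further, and Hamad\`ene \cite{H} obtained related results by successive approximations.

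Mean-field backward equations were studied by Buckdahn, Li and Peng \cite{BLP}, and backward equations with jumps by Tang and Li \cite{TL} and by Barles, Buckdahn and Pardoux \cite{BBP}. Li and Min \cite{LM} combined both features with full coupling. Their equation is
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
dx(t)={}&\int_E\E'\big[b(t,\theta(t,e),\theta'(t,e))\big]\lambda(de)\,dt
 +\int_E\E'\big[\sigma(t,\theta(t,e),\theta'(t,e))\big]\lambda(de)\,dB_t\\
&+\int_E\E'\big[h(t,\theta(t-,e),\theta'(t-,e),e)\big]\tmu(dt,de),\\
-dy(t)={}&\int_E\E'\big[f(t,\theta(t,e),\theta'(t,e))\big]\lambda(de)\,dt-z(t)\,dB_t-\int_Ek(t,e)\tmu(dt,de),\\
x(0)={}&a,\qquad y(T)=\E'\big[\Phi(x(T),x'(T))\big].
\end{aligned}
\right.
\end{equation}
Here $\theta(t,e)=(x(t),y(t),z(t),k(t,e))$, the left limits in $\theta(t-,e)$ concern $x$ and $y$ only, a prime marks an independent copy, and $\E'$ integrates that copy out. Their main result \cite[Theorem 3.1]{LM} says that \eqref{eq:main} is uniquely solvable under Lipschitz, integrability and monotonicity assumptions, with $\lambda(E)<\infty$. They prove uniqueness first, and then existence by continuation. Each part splits into two cases, and each relies on the well-posedness of mean-field forward and backward equations with jumps. More recently, Feng and Garry \cite{FG} treated deterministic coefficients with general law dependence and infinite jump activity, again by continuation.

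Our aim is a direct proof of the theorem of Li and Min (see Theorem \ref{thm:main}). We take as the unknown the list $u$ of the three integrands of $x$, the generator of $y$, and the terminal value of $y$. The processes $x-a,y,z,k$ are \emph{linear} in $u$, and \eqref{eq:main} becomes an equation $u=F(u)$ in a Hilbert space. It\^o's formula for $|x|^2+|y|^2$ shows that $F$ is a contraction up to an error that involves only $x(T)$. It\^o's formula for $\la Gx,y\ra$, where $G$ is the matrix in the monotonicity condition, shows that a certain linear operator $J$ is skew-symmetric. Since $J$ is skew-symmetric, we can add a large multiple of it to the test vector at no cost, and monotonicity then cancels the error. Existence and uniqueness follow together. The two cases of \cite{LM} do not appear, because the strict inequalities that distinguish them are never used.

Several ingredients come from earlier work. The pairing $\la Gx,y\ra$ is that of \cite{HP,PW}. Exponentially weighted norms are standard for backward equations \cite{EPQ}, and combining the pairing with weighted squares is in the spirit of Yong's bridges \cite{Y}. The final step is Zarantonello's contraction argument for strongly monotone maps \cite{Za}. It is applied after a linear change of test vector, a device known for linear variational problems as $T$-coercivity \cite{BCZ}. The closest approach that we know is due to Meynard \cite{Me}. In order to construct numerical schemes, he uses the forward drift as the unknown and characterizes solutions of mean-field FBSDEs as zeros of monotone operators. In his equations the forward noise is additive and Brownian, and the coefficients do not depend on $z$. Keyworth \cite{Ke} also lifts a forward-backward system to a Hilbert space; his forward equation has no martingale part, and he proves existence by continuation. What we add is the linear parametrization of both equations and the skew-symmetric correction. Together they allow every coefficient to depend on $(x,y,z,k)$.

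Section 2 fixes the notation and recalls two facts of stochastic calculus. Section 3 contains the theorem and its proof, and Section 4 derives a stability estimate. The elementary fixed point lemma that ends the proof is established in the Appendix. The control problems of \cite{LM} are not considered here.

\section{Preliminaries}

Fix $T>0$ and put $E=\R^l\setminus\{0\}$. A complete probability space $(\Omega,\cF,P)$ carries a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $\mu$ on $\R_+\times E$. The compensator of $\mu$ is $dt\,\lambda(de)$, and $\tmu$ is the compensated measure. As in \cite[(H3.2)]{LM}, we assume that
$$\lambda(E)\le C_0<\infty .$$
The filtration $(\cF_t)$ is the usual augmentation of the one generated by $B$, $\mu$ and an initial $\sigma$-field independent of them. (In \cite{LM} this $\sigma$-field is generated by the noise at negative times.)

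We write $\la\cdot,\cdot\ra$ and $|\cdot|$ for Euclidean inner products and norms, also of matrices, and $\la\cdot,\cdot\ra_\lambda$ and $|\cdot|_\lambda$ for those of $L^2(\lambda)$. We use the following spaces:
\begin{itemize}
\item $\cH(\R^j)$: progressively measurable $\R^j$-valued processes $p$ with $\E\int_0^T|p(t)|^2dt<\infty$;
\item $\cK(\R^j)$: predictable $\R^j$-valued fields $r(t,e)$ with $\E\int_0^T|r(t)|_\lambda^2\,dt<\infty$;
\item $\cM=\cH(\R^n)\times\cH(\R^m)\times\cH(\R^{m\times d})\times\cK(\R^m)$.
\end{itemize}
Elements that agree $dt\,dP$-a.e., respectively $dt\,dP\,d\lambda$-a.e., are identified. As usual, a progressively measurable integrand stands for its predictable version. Left limits may therefore be omitted from integrands.

For $\theta=(x,y,z,k)$ in $\Theta=\R^n\times\R^m\times\R^{m\times d}\times L^2(\lambda;\R^m)$ we set
$$\theta(e)=(x,y,z,k(e)),\qquad |\theta|_\Theta^2=|x|^2+|y|^2+|z|^2+|k|_\lambda^2 .$$
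Then
\begin{equation}\label{eq:C0}
\int_E|\theta(e)|^2\lambda(de)\le C_0\big(|x|^2+|y|^2+|z|^2\big)+|k|_\lambda^2 .
\end{equation}

Let $\bar\Omega=\Omega\times\Omega$, with points $(\omega',\omega)$, probability $\bar P=P\otimes P$ and filtration $\bar\cF_t=\cF\otimes\cF_t$. A random variable $\xi$ on $\Omega$ gives two variables on $\bar\Omega$, namely $\xi=\xi(\omega)$ and $\xi'=\xi(\omega')$. Integration in $\omega'$ is denoted by $\E'$, and $\bar\E=\E\E'$.

The two classical facts that we need are the following.

\medskip
\noindent{\bf Martingale representation} (\cite{TL}, \cite[Theorem III.4.34]{JS}). Every square integrable $\R^m$-valued martingale on $[0,T]$ has the form
$$M_t=M_0+\int_0^tz\,dB+\int_0^t\!\!\int_Ek\,\tmu(ds,de)$$
for a unique pair $(z,k)\in\cH(\R^{m\times d})\times\cK(\R^m)$.

\medskip
\noindent{\bf It\^o's product rule.} For $i=1,2$, let $dX_i=p_i\,dt+q_i\,dB_t+\int_Er_i\,\tmu(dt,de)$, where $X_i(0)\in L^2(\cF_0)$, $p_i,q_i\in\cH$ and $r_i\in\cK$. Then, for every $\gamma\in\R$,
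\begin{equation}\label{eq:ito}
\begin{aligned}
&e^{\gamma T}\E\la X_1(T),X_2(T)\ra-\E\la X_1(0),X_2(0)\ra\\
&\qquad=\E\int_0^Te^{\gamma t}\Big[\gamma\la X_1,X_2\ra+\la p_1,X_2\ra+\la X_1,p_2\ra+\la q_1,q_2\ra+\la r_1,r_2\ra_\lambda\Big]dt .
\end{aligned}
\end{equation}

\section{Mean-field FBSDEs with jumps: Unique solvability}

In \eqref{eq:main} the initial value $a$ belongs to $L^2(\cF_0;\R^n)$. The coefficients $b,\sigma,h,f$ take values in $\R^n$, $\R^{n\times d}$, $\R^n$, $\R^m$, respectively. They depend on $(\bar\omega,t)\in\bar\Omega\times[0,T]$ and on two state variables in $\R^n\times\R^m\times\R^{m\times d}\times\R^m$, and $h$ depends also on $e\in E$. The terminal function $\Phi$ maps $\bar\Omega\times\R^n\times\R^n$ to $\R^m$. We fix an $m\times n$ matrix $G$ and put
$$A=(-G^{\top}f,\ Gb,\ G\sigma,\ Gh).$$

\begin{definition}
An adapted solution of \eqref{eq:main} is an element $\theta=(x,y,z,k)$ of $\cM$ for which the integral form of \eqref{eq:main} holds, with c\`adl\`ag versions of $x$ and $y$.
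\end{definition}

Our assumptions are as follows.

\medskip
\noindent{\bf (A3.1)} The maps $b,\sigma,h,f$ are $(\bar\cF_t)$-progressively measurable ($h$ jointly with $e$), and $\Phi$ is $\bar\cF_T$-measurable. All five are Lipschitz in the pair of state variables, with a constant $\ell>0$ independent of $(\bar\omega,t,e)$. Their values at the origin are square integrable: with respect to $dt\,d\bar P$ for $b,\sigma,f$, to $dt\,d\bar P\,d\lambda$ for $h$, and to $\bar P$ for $\Phi$.

\medskip
Let $L_A$ and $L_\Phi$ be Lipschitz constants of $A$ and $\Phi$ in the second state variable, and let $\lambda_1$ satisfy $|Gx|\le\lambda_1|x|$ for all $x\in\R^n$.

\medskip
\noindent{\bf (A3.2)} For all $t\in[0,T]$ and $\theta,\bar\theta,\widetilde\theta\in\Theta$, with $\theta-\bar\theta=\widehat\theta=(\widehat x,\widehat y,\widehat z,\widehat k)$, we have $\bar P$-a.s.
\begin{align*}
{\rm(i)}\quad&\int_E\big\la A(t,\theta(e),\widetilde\theta(e),e)-A(t,\bar\theta(e),\widetilde\theta(e),e),\,\widehat\theta(e)\big\ra\lambda(de)
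\le-\beta_1|\widehat x|^2-\beta_2\big(|\widehat y|^2+|\widehat z|^2\big)-\beta_3|\widehat k|_\lambda^2,\\
{\rm(ii)}\quad&\big\la\Phi(x,\widetilde x)-\Phi(\bar x,\widetilde x),\,G\widehat x\big\ra\ge\mu_1|\widehat x|^2,
\end{align*}
where the constants satisfy
\begin{equation}\label{eq:const}
\beta_1\ge L_AC_0,\qquad\beta_2\ge L_AC_0,\qquad\beta_3\ge L_A,\qquad c:=\mu_1-L_\Phi\lambda_1>0 .
\end{equation}
By continuity and the separability of $\Theta$, the null sets can be chosen independently of $\theta,\bar\theta,\widetilde\theta$.

\medskip
Assumption (H3.2) of \cite{LM} is (A3.2) with one further requirement: either $\beta_1>L_AC_0$, or both $\beta_2>L_AC_0$ and $\beta_3>L_A$. Assumption (A3.1) collects their Lipschitz and integrability hypotheses (see Remark \ref{rem:int}). The following result therefore contains \cite[Theorem 3.1]{LM}.

\begin{theorem}\label{thm:main}
Let $\lambda(E)\le C_0<\infty$, and let {\rm(A3.1)} and {\rm(A3.2)} hold. Then \eqref{eq:main} has exactly one adapted solution.
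\end{theorem}

\begin{proof}
\emph{Step 1. A fixed point problem.} For $\theta\in\cM$ and $\xi\in L^2(\cF_T;\R^n)$, we abbreviate the coefficients in \eqref{eq:main} by
\begin{gather*}
\psi[\theta](t)=\int_E\E'\big[\psi(t,\theta(t,e),\theta'(t,e))\big]\lambda(de),\qquad\psi=b,\sigma,f,\\
h[\theta](t,e)=\E'\big[h(t,\theta(t,e),\theta'(t,e),e)\big],\qquad\Phi[\xi]=\E'\big[\Phi(\xi,\xi')\big].
\end{gather*}
Put $L=6\ell^2(1+C_0)^2$. By (A3.1), the Cauchy--Schwarz inequality and \eqref{eq:C0}, these expressions are square integrable and satisfy
\begin{equation}\label{eq:lip}
\begin{gathered}
\sum_{\psi=b,\sigma,f}\E\big|\psi[\theta](t)-\psi[\bar\theta](t)\big|^2+\E\big|h[\theta](t)-h[\bar\theta](t)\big|_\lambda^2
\le L\,\E|\theta(t)-\bar\theta(t)|_\Theta^2\quad\text{for a.e. }t,\\
\E\big|\Phi[\xi]-\Phi[\bar\xi]\big|^2\le L\,\E|\xi-\bar\xi|^2 .
\end{gathered}
\end{equation}
Set $\kappa=4L$ and $\rho(t)=e^{(\kappa+1)t}$. Let $\HH$ be the Hilbert space of all
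$$u=(p,q,r,g,\eta)\in\cH(\R^n)\times\cH(\R^{n\times d})\times\cK(\R^n)\times\cH(\R^m)\times L^2(\cF_T;\R^m),$$
with the inner product $(\cdot,\cdot)$ that belongs to the norm
$$\|u\|^2=\E\int_0^T\rho\,\big(|p|^2+|q|^2+|r|_\lambda^2+|g|^2\big)dt+\kappa\rho(T)\,\E|\eta|^2 .$$
Each $u\in\HH$ determines a unique $\theta_u=(x_u,y_u,z_u,k_u)\in\cM$ such that
\begin{equation}\label{eq:lin}
\left\{
\begin{aligned}
dx_u&=p\,dt+q\,dB_t+\int_Er\,\tmu(dt,de),&x_u(0)&=0,\\
-dy_u&=g\,dt-z_u\,dB_t-\int_Ek_u\,\tmu(dt,de),\qquad&y_u(T)&=\eta .
\end{aligned}
\right.
\end{equation}
Indeed, the first line is explicit. The second says that $y_u(t)+\int_0^tg\,ds$ is the martingale $\E[\eta+\int_0^Tg\,ds\,|\,\cF_t]$ and that $(z_u,k_u)$ is the pair representing it. The map $u\mapsto\theta_u$ is linear. We write $\theta_u^a=\theta_u+(a,0,0,0)$ and define $F:\HH\to\HH$ by
$$F(u)=\big(b[\theta_u^a],\ \sigma[\theta_u^a],\ h[\theta_u^a],\ f[\theta_u^a],\ \Phi[a+x_u(T)]\big).$$
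If $u=F(u)$, then $\theta_u^a$ solves \eqref{eq:main}. Conversely, let $\theta$ solve \eqref{eq:main}. The forward equation gives $x(T)\in L^2$, so $u=(b[\theta],\sigma[\theta],h[\theta],f[\theta],\Phi[x(T)])$ lies in $\HH$. Uniqueness in \eqref{eq:lin} gives $\theta=\theta_u^a$, and hence $u=F(u)$. It remains to show that $F$ has exactly one fixed point.

\medskip
\emph{Step 2. $F$ is a contraction up to a terminal term.} Apply \eqref{eq:ito} with $X_1=X_2=(x_u,y_u)$ and $\gamma=\kappa+1$, and drop the nonnegative terms $|y_u(0)|^2$, $|q|^2$ and $|r|_\lambda^2$. This gives
\begin{align*}
\rho(T)\,\E\big(|x_u(T)|^2+|\eta|^2\big)
&\ge\E\int_0^T\rho\,\Big[|\theta_u|_\Theta^2+\kappa|x_u|^2+2\la p,x_u\ra+\kappa|y_u|^2-2\la g,y_u\ra\Big]dt\\
&\ge\E\int_0^T\rho\,\Big[|\theta_u|_\Theta^2-\kappa^{-1}\big(|p|^2+|g|^2\big)\Big]dt .
\end{align*}
This proves the first of the two bounds
\begin{equation}\label{eq:energy}
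\E\int_0^T\rho\,|\theta_u|_\Theta^2\,dt\le\kappa^{-1}\|u\|^2+\rho(T)\,\E|x_u(T)|^2,\qquad\E|x_u(T)|^2\le(1+T)\|u\|^2 .
\end{equation}
The second follows from It\^o's isometry and the Cauchy--Schwarz inequality.

Now let $u,v\in\HH$ and $w=u-v$, so that $\theta_u^a-\theta_v^a=\theta_w$. By \eqref{eq:lip} and \eqref{eq:energy},
\begin{equation}\label{eq:almost}
\|F(u)-F(v)\|^2\le L\,\E\int_0^T\rho\,|\theta_w|_\Theta^2\,dt+L\kappa\rho(T)\,\E|x_w(T)|^2
\le\tfrac14\|w\|^2+C_1\E|x_w(T)|^2,
\end{equation}
where $C_1=L(1+\kappa)\rho(T)$. In particular, $F$ is Lipschitz.

\medskip
\emph{Step 3. A skew-symmetric operator.} For $w\in\HH$ put
$$Jw=\Big(\frac{G^{\top}y_w}{\rho},\ \frac{G^{\top}z_w}{\rho},\ \frac{G^{\top}k_w}{\rho},\ -\frac{Gx_w}{\rho},\ -\frac{Gx_w(T)}{\kappa\rho(T)}\Big).$$
By \eqref{eq:energy}, $J$ is a bounded linear operator on $\HH$. The inner product of any $(p,q,r,g,\eta)\in\HH$ with $Jw$ equals
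\begin{equation}\label{eq:pair}
\E\int_0^T\Big[\la Gp,y_w\ra+\la Gq,z_w\ra+\la Gr,k_w\ra_\lambda-\la g,Gx_w\ra\Big]dt-\E\la\eta,Gx_w(T)\ra .
\end{equation}
Hence \eqref{eq:ito}, with $X_1=Gx_w$, $X_2=y_w$ and $\gamma=0$, says exactly that
\begin{equation}\label{eq:skew}
(w,Jw)=0\qquad\text{for all }w\in\HH .
\end{equation}

Take $w=u-v$ again. Write $\theta=\theta_u^a$ and $\bar\theta=\theta_v^a$, and let $\xi=a+x_u(T)$ and $\bar\xi=a+x_v(T)$. With the arguments $(t,e)$ suppressed, \eqref{eq:pair} and the definition of $A$ give
$$\big(F(u)-F(v),Jw\big)=\int_0^T\bar\E\int_E\big\la A(\theta,\theta')-A(\bar\theta,\bar\theta'),\theta_w\big\ra\lambda(de)\,dt
-\bar\E\big\la\Phi(\xi,\xi')-\Phi(\bar\xi,\bar\xi'),Gx_w(T)\big\ra .$$
Add and subtract $A(\bar\theta,\theta')$. By (A3.2)(i) and the inequality $\bar\E\big[|\theta_w'(t,e)|\,|\theta_w(t,e)|\big]\le\E|\theta_w(t,e)|^2$, the $dt$-integrand is at most
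$$-\E\Big[\beta_1|x_w|^2+\beta_2\big(|y_w|^2+|z_w|^2\big)+\beta_3|k_w|_\lambda^2\Big]+L_A\,\E\int_E|\theta_w(t,e)|^2\lambda(de).$$
This is nonpositive by \eqref{eq:C0} and \eqref{eq:const}. In the same way, adding and subtracting $\Phi(\bar\xi,\xi')$ and using (A3.2)(ii), we get
$$\bar\E\big\la\Phi(\xi,\xi')-\Phi(\bar\xi,\bar\xi'),Gx_w(T)\big\ra\ge(\mu_1-L_\Phi\lambda_1)\,\E|x_w(T)|^2 .$$
Therefore
\begin{equation}\label{eq:mono}
\big(F(u)-F(v),Jw\big)\le-c\,\E|x_w(T)|^2 .
\end{equation}

\medskip
\emph{Step 4. The terminal terms cancel.} Let $S=I+(C_1/c)J$. By \eqref{eq:skew} we have $(w,Sw)=\|w\|^2$ for all $w\in\HH$. For $w=u-v$, Young's inequality, \eqref{eq:mono} and \eqref{eq:almost} give
$$\big(F(u)-F(v),Sw\big)\le\|F(u)-F(v)\|^2+\tfrac14\|w\|^2-C_1\E|x_w(T)|^2\le\tfrac12\|w\|^2 .$$
By Lemma \ref{lem:fix} in the Appendix, $F$ has exactly one fixed point.
\end{proof}

\begin{remark}
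Replacing $G$ by $-G$ changes the sign of both left-hand sides in (A3.2). So Theorem \ref{thm:main} also covers the reversed monotonicity condition (H3.3) of \cite[Remark 3.1]{LM}.
\end{remark}

\begin{remark}\label{rem:int}
In \cite[(H3.1)]{LM} the square integrability of $b,\sigma,f$ is expressed through $A$, that is, through $Gb$, $G\sigma$ and $G^{\top}f$. Since $\mu_1>0$ forces $G$ to be injective, this makes no difference for $b$ and $\sigma$, nor for $f$ when $m=n$. When $m>n$, the square integrability of $f$ itself at the origin is their standing assumption (H2.1)(ii) on generators, and we have written it into (A3.1). It cannot be omitted. For instance, with $G=(1,0)^{\top}$ the second component of $f$ does not enter $A$, and if that component is $1/(T-t)$ there is no solution.
\end{remark}

The next example shows that (A3.2) is strictly weaker than the condition of \cite{LM}, and that $c>0$ cannot be relaxed to $c\ge0$ in \eqref{eq:const}.

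\begin{example}
Let $m=n=2$ and $\lambda(E)=C_0=1$, and let $Q$ be the rotation of the plane by $\pi/2$. For $\varepsilon\ge0$ take
$$b=Qy,\qquad\sigma=Qz,\qquad h=Qk,\qquad f=-Qx,\qquad\Phi=\varepsilon x .$$
With $G=I$, the left-hand side of (A3.2)(i) vanishes, and $L_A=L_\Phi=0$. So for $\varepsilon>0$, Theorem \ref{thm:main} gives a unique solution for every $T$.

Condition (H3.2) of \cite{LM} fails here for every choice of $G$. Indeed, (i) implies $\operatorname{tr}(G^{\top}Q)\le-2\beta_1$ and $\operatorname{tr}(GQ)\le-2\beta_2$. These two traces add up to zero, so $\beta_1=\beta_2=0$.

For $\varepsilon=0$, $a=0$ and $T=\pi/2$, uniqueness fails: for every $\zeta\in\R^2$, a solution is given by $x(t)=\zeta\sin t$, $y(t)=-Q\zeta\cos t$, $z=0$, $k=0$.
\end{example}

\section{Continuous dependence on the coefficients}

The same argument gives a stability estimate of the kind proved in \cite[Section 4]{LM} and \cite[Theorem 3.1]{FG}. We keep the notation of the proof of Theorem \ref{thm:main}.

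\begin{theorem}\label{thm:stab}
Under the assumptions of Theorem \ref{thm:main}, let $\theta$ be the solution of \eqref{eq:main}. Let $(b_0,\sigma_0,h_0,f_0,\Phi_0)$ be other coefficients satisfying {\rm(A3.1)}, and let $\theta^0$ be an adapted solution of the corresponding equation with the same initial value $a$. Then
\begin{align*}
&\E|x(T)-x^0(T)|^2+\E\int_0^T|\theta-\theta^0|_\Theta^2\,dt\\
&\quad\le C\,\E\bigg\{\big|(\Phi-\Phi_0)[x^0(T)]\big|^2+\int_0^T\Big(\sum_{\psi=b,\sigma,f}\big|(\psi-\psi_0)[\theta^0]\big|^2+\big|(h-h_0)[\theta^0]\big|_\lambda^2\Big)dt\bigg\},
\end{align*}
where $C$ depends only on $T$, $\ell$, $C_0$, $\lambda_1$ and $c$.
\end{theorem}

\begin{proof}
Let $F_0:\HH\to\HH$ be the map built from the second set of coefficients. By Step 1, $\theta=\theta_u^a$ and $\theta^0=\theta_v^a$, where $u=F(u)$ and $v=F_0(v)$. Lemma \ref{lem:fix} gives
$$\|u-v\|\le2\|S\|\,\|F_0(v)-F(v)\| .$$
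Now apply \eqref{eq:energy} to $\theta-\theta^0=\theta_{u-v}$. The weights in the norm of $\HH$ and, by \eqref{eq:energy}, the norm $\|S\|$ are bounded in terms of the listed constants.
\end{proof}

\section{Appendix}

The lemma below is Zarantonello's theorem \cite{Za} for the map $S^*(I-F)$. We include the proof.

\begin{lemma}\label{lem:fix}
Let $\HH$ be a real Hilbert space, $F:\HH\to\HH$ a Lipschitz map, and $S$ a bounded linear operator on $\HH$. Suppose that, for all $u,v,w\in\HH$,
$$(w,Sw)=\|w\|^2,\qquad\big(F(u)-F(v),S(u-v)\big)\le\tfrac12\|u-v\|^2 .$$
Then $F$ has exactly one fixed point $u_*$, and $\|v-u_*\|\le2\|S\|\,\|v-F(v)\|$ for every $v\in\HH$.
\end{lemma}

\begin{proof}
Put $R(u)=S^*(u-F(u))$. Since $(S^*w,w)=\|w\|^2$, the operator $S^*$ is injective. Hence the zeros of $R$ are the fixed points of $F$. The two hypotheses give
\begin{equation}\label{eq:strong}
\big(R(u)-R(v),u-v\big)\ge\tfrac12\|u-v\|^2 .
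\end{equation}
Let $N\ge1$ be a Lipschitz constant of $R$, and let $\tau=1/(2N^2)$. Expanding the square, we find
$$\big\|u-v-\tau\big(R(u)-R(v)\big)\big\|^2\le(1-\tau+\tau^2N^2)\|u-v\|^2=\Big(1-\frac1{4N^2}\Big)\|u-v\|^2 .$$
Thus $I-\tau R$ is a contraction, and by Banach's theorem $R$ has exactly one zero $u_*$. Taking $u=u_*$ in \eqref{eq:strong} gives $\|v-u_*\|\le2\|R(v)\|\le2\|S\|\,\|v-F(v)\|$.
\end{proof}

\end{document}
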